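\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\sign}{\mathrm{sign}}

\title{A Difference of Squares: A Short Proof of the Least Squares Bound for Binary Compressive Sampling with a Generative Prior}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Suppose that a signal in $\R^n$ lies, after scaling, within distance $\tau$ of the range of an $L$-Lipschitz generator with $k$ inputs, and is observed through $m$ binary measurements subject to noise and sign flips. Jiao, Li, Liu, Lu and Yang proved that for small $\tau$ least squares recovers it with error $\mathcal{O}(\sqrt{k\log(Ln)/m})$. We give a short proof of their theorem from first principles. The difference of two squared losses factors as a product. We apply a scalar Chernoff bound to this product on one net of the range, and then cancel a common factor. No restricted eigenvalue condition, Gaussian width, comparison inequality or chaining is used. The proof also reduces the approximation term from $\tau n/m$ to $\tau$, and the failure probability from a constant to an exponentially small quantity.
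\end{abstract}

\section{Introduction}
In 1-bit compressed sensing (1-bit CS) only the sign of each linear measurement is kept \cite{BB}. A signal can still be estimated from far fewer signs than it has coordinates, provided that it has a low dimensional structure. One way to describe such a structure is to place the signal near the range of a Lipschitz generator \cite{BJPD}. Jiao, Li, Liu, Lu and Yang \cite{JLLLY} showed that under this prior one may ignore the quantizer, the noise and the sign flips, and decode by least squares. The purpose of this paper is to give an elementary proof of their main result, \cite[Theorem 2.2]{JLLLY}.

\subsection{Related work}
Brillinger \cite{Br} observed that, for Gaussian measurements, least squares estimates a multiple of the signal despite an unknown nonlinearity. Plan and Vershynin \cite{PV} extended this to structured signals in high dimension, and Huang, Jiao, Lu and Zhu \cite{HJLZ} treated binary measurements with noise and sign flips.

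The analysis in \cite{PV} splits the excess loss into a quadratic term and a multiplier term, and bounds each one uniformly. The quadratic term is handled by Gordon's escape theorem, and the multiplier term by a separate estimate in terms of Gaussian width. The proof in \cite{JLLLY} imports both bounds. It then estimates the width of a truncated cone by a net of normalized differences and Massart's lemma, and controls a third term, due to the approximation error, by a covariance estimation theorem.

The closest alternative is due to Liu and Scarlett \cite{LS}. They allow general sub-Gaussian observations and adversarial corruption, but require the scaled signal to lie exactly in the range. They use the same splitting, with the set-restricted eigenvalue condition of Bora, Jalal, Price and Dimakis \cite{BJPD} for the quadratic term and a further lemma for the multiplier term. Each of these is proved by chaining. Liu and Han \cite{LH} allow an approximation error when the link function is known, differentiable and monotone, which excludes the sign function. Guarantees that hold uniformly over signals, a stronger requirement than the one considered here, are obtained through product or multiplier processes in \cite{CSNL} for generative priors and in \cite{ABC} for convex sets and cones.

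We do not split the loss. Applying a Bernstein-type inequality to a whole excess loss, with a union bound over a finite class or a cover, is a classical method in learning theory. See Barron \cite{Ba}, Lee, Bartlett and Williamson \cite{LBW}, and Cucker and Smale \cite{CS}. The other ingredients are also known. The formula for the expected loss is that of \cite[Lemma 4.1]{PV}. Mapping a net through the generator, and bounding the last rounding error by the spectral norm, come from \cite{BJPD}. The calculations in Lemmas \ref{tail} and \ref{net} are of the textbook kind \cite{V}. Our contribution is to arrange these so that they give the whole theorem of \cite{JLLLY}, with neither of the two uniform estimates.

\subsection{Notation and Setup}
We write $\|\cdot\|$ for the Euclidean norm of a vector and the spectral norm of a matrix, and $\B_p^{\ell}(r)$ for the closed $\ell_p$-ball of radius $r$ about the origin of $\R^\ell$. A $\delta$-net of a set is a subset that comes within Euclidean distance $\delta$ of each of its points. For a positive definite matrix $\Sigma$ we put
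\[
\|x\|_\Sigma=(x^T\Sigma x)^{1/2},\qquad \kappa=\sqrt{\sigma_{\min}(\Sigma)},\qquad \rho=\sqrt{1+\|\Sigma\|},
\]
so that $\kappa\|x\|\le\|x\|_\Sigma\le\rho\|x\|$. As in \cite{JLLLY}, constants in $\mathcal{O}(\cdot)$ may depend on the extreme eigenvalues of $\Sigma$. Logarithms inside $\mathcal{O}(\cdot)$ are read as being at least $1$.

The measurement model is that of \cite{JLLLY}:
\begin{equation}\label{model}
y_i=\eta_i\,\sign(a_i^Tx^*+\epsilon_i),\qquad i=1,\dots,m.
\end{equation}
Here $x^*\in\R^n$ is fixed with $\|x^*\|_\Sigma=1$, and the vectors $a_i\sim\mathcal{N}(0,\Sigma)$ are the rows of $A\in\R^{m\times n}$. The noise is $\epsilon_i\sim\mathcal{N}(0,\sigma^2)$, and $\eta_i\in\{\pm1\}$ equals $1$ with probability $q\ne\frac12$. All of these variables are independent. The vector to be estimated is $cx^*$, where
\[
c=(2q-1)\sqrt{\frac{2}{\pi(1+\sigma^2)}}.
\]
The generator $G:\R^k\to\R^n$, $k<n$, is $L$-Lipschitz, and $S=G(\B_2^k(r))$ is its range. We write $x^*\in\mathcal{G}_{k,\tau}(r)$ if $\|\bar x-cx^*\|\le\tau$ for some $\bar x\in S$.

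\subsection{Contributions}
Theorem 2.2 of \cite{JLLLY} is set in the under-determined regime $m\ll n$. It assumes that $S$ lies in the unit sphere, that $x^*\in\mathcal{G}_{k,\tau}(r)$, and that $m$ exceeds a constant multiple of $\max\{k\log\frac{Lrn}{k},\log n\}$. Its conclusion is that with high probability the least squares decoder $\hat x$ obeys
\begin{equation}\label{source}
\|\hat x-cx^*\|\le\mathcal{O}\left(\sqrt{\frac km\log\frac{Lrn}{k\gamma}}\right)+\mathcal{O}\left(\frac{\tau n}{m}\right),
\end{equation}
where
\begin{equation}\label{gamma}
\gamma=\max\left\{\tau,\ \frac km\log\frac{Lrn}{k}+\sqrt{\frac{\log n}{m}}\right\}.
\end{equation}
The proof there rests on an event of probability $0.99$.
\begin{itemize}
\item[(1)] We prove an error bound with explicit constants, Theorem \ref{main}, from an algebraic identity, a scalar tail bound and a volume count. All three are proved in full, and no result is quoted.
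\item[(2)] Substituting parameters gives \eqref{source} in a stronger form, Corollary \ref{cor}. The term $\tau n/m$ becomes $\tau$, the failure probability is exponentially small, and $S$ need only lie in the unit ball.
\item[(3)] The same identity and tail bound give the other error bound of that paper, \cite[Theorem 2.1]{JLLLY}, in a few more lines.
\end{itemize}
The network construction in \cite[Theorem 2.3]{JLLLY} is independent of the error bounds, and we do not discuss it. Section 2 contains all statements and proofs, and Section 3 concludes.

\section{Analysis of the Least Square Decoder}
Denote the loss and the estimation error at $x\in\R^n$ by
\[
F(x)=\frac1m\|y-Ax\|^2,\qquad d(x)=\|x-cx^*\|_\Sigma .
\]
The least squares decoder is
\begin{equation}\label{ls}
\hat x=G(\hat z),\qquad \hat z\in\arg\min_{z\in\B_2^k(r)}F(G(z)).
\end{equation}

\begin{theorem}\label{main}
Assume the model \eqref{model} and $S\subset\B_2^n(1)$. Fix $\bar x\in S$ and $t>0$, and put
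\[
\lambda=\sqrt{\frac km\log\Big(e+\frac{2Lr(m+n)}{k}\Big)+\frac tm}.
\]
With probability at least $1-2e^{-t}$, every $\hat x\in S$ with $F(\hat x)\le F(\bar x)$, and in particular the decoder \eqref{ls}, satisfies
\[
\|\hat x-cx^*\|_\Sigma\le\|\bar x-cx^*\|_\Sigma+28\rho\lambda .
\]
\end{theorem}

The proof uses three short lemmas. The first compares differences of errors with differences of losses. The discrepancy between them is the centered average
\[
\Delta(h,s)=\frac1m\langle Ah,\,y-As\rangle-\frac1m\E\langle Ah,\,y-As\rangle .
\]

\begin{lemma}\label{identity}
For $x,x'\in\R^n$, let $h=x-x'$ and $s=(x+x')/2$. Then
\begin{align}
F(x)-F(x')&=\frac2m\langle Ah,\,As-y\rangle,\label{factor}\\
d(x)^2-d(x')^2&=F(x)-F(x')+2\Delta(h,s).\label{key}
\end{align}
\end{lemma}
\begin{proof}
Equation \eqref{factor} is the factorization of a difference of squares. Let $v=a_i^Tx^*+\epsilon_i\sim\mathcal{N}(0,1+\sigma^2)$. The centered vector $a_i-v\Sigma x^*/(1+\sigma^2)$ is jointly Gaussian with $v$ and uncorrelated with it, hence independent of it. Therefore
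\[
\E[y_ia_i]=(2q-1)\frac{\E|v|}{1+\sigma^2}\,\Sigma x^*=c\,\Sigma x^* .
\]
So the expectation of \eqref{factor} is $2h^T\Sigma(s-cx^*)=d(x)^2-d(x')^2$, which gives \eqref{key}.
\end{proof}

The second lemma concerns one fixed pair $(h,s)$. The point is that the deviation is proportional to the length of $h$.

\begin{lemma}\label{tail}
For fixed $h\in\R^n$, $s\in\B_2^n(1)$ and $0<\lambda\le1$,
\[
\Prob\big[\Delta(h,s)>8\rho\lambda\|h\|_\Sigma\big]\le e^{-m\lambda^2}.
\]
\end{lemma}
\begin{proof}
We may assume $h\neq0$. The variables $W_i=(a_i^Th)(y_i-a_i^Ts)/(4\rho\|h\|_\Sigma)$ are i.i.d., and the event in question is $\sum_i(W_i-\E W_i)>2m\lambda$. Write $a_i^Th=\|h\|_\Sigma\, g_1$ and $a_i^Ts=\|s\|_\Sigma\, g_2$, with $g_1,g_2$ standard normal and possibly dependent. Since $y_i^2+\|s\|_\Sigma^2\le\rho^2$,
\[
|W_i|\le\tfrac14|g_1|\sqrt{1+g_2^2}\le\tfrac18(1+g_1^2+g_2^2).
\]
By the Cauchy--Schwarz inequality, $\E e^{|W_i|}\le e^{1/8}\,\E e^{g_1^2/4}=e^{1/8}\sqrt2<2$. Comparing power series shows that $e^{\lambda w}\le1+\lambda w+\lambda^2(e^{|w|}-1)$ for all real $w$. Hence
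\[
\E e^{\lambda W_i}\le1+\lambda\E W_i+\lambda^2\le e^{\lambda\E W_i+\lambda^2}.
\]
Markov's inequality, applied to $\exp(\lambda\sum_i(W_i-\E W_i))$, bounds the probability by $e^{m\lambda^2-2m\lambda^2}$.
\end{proof}

The third lemma is needed only to round the decoder to a finite set.

\begin{lemma}\label{net}
The ball $\B_2^\ell(r)$ has a $\delta$-net with at most $(1+2r/\delta)^\ell$ points. Moreover, $\|A\|\le7\rho\sqrt{m+n}$ with probability at least $1-e^{-m}$.
\end{lemma}
\begin{proof}
A maximal subset with pairwise distances greater than $\delta$ is a $\delta$-net. The balls of radius $\delta/2$ about its points are disjoint and lie in $\B_2^\ell(r+\delta/2)$, so comparing volumes gives the count.

Now take a $\frac12$-net $M$ of $\B_2^n(1)$ with $|M|\le5^n$. Then $\|A\|\le\max_{v\in M}\|Av\|+\frac12\|A\|$. For $v\in M$, the entries of $Av$ are independent centered Gaussians of variance at most $\rho^2$, so $\E\exp(\|Av\|^2/(4\rho^2))\le2^{m/2}$. By Markov's inequality, $\max_{v\in M}\|Av\|^2\le12\rho^2(m+n)$ except with probability $5^n2^{m/2}e^{-3(m+n)}\le e^{-m}$. Finally, $2\sqrt{12}<7$.
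\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
We always have $d(\hat x)\le d(\bar x)+2\rho$, so we may assume $\lambda\le1$. Then $t\le m$ and $k/m\le\lambda^2\le\lambda$. Put $\delta=k/(m+n)$. The image under $G$ of a $(\delta/L)$-net from Lemma \ref{net} is a $\delta$-net $N$ of $S$ with $|N|\le(1+2Lr/\delta)^k\le e^{m\lambda^2-t}$.

For each $x\in N$, apply Lemma \ref{tail} with $h=x-\bar x$ and $s=(x+\bar x)/2$, and note that $\|h\|_\Sigma\le d(x)+d(\bar x)$. By \eqref{key}, Lemma \ref{net} and a union bound, with probability at least $1-2e^{-t}$ we have $\|A\|\le7\rho\sqrt{m+n}$ and
\begin{equation}\label{product}
\big(d(x)+d(\bar x)\big)\big(d(x)-d(\bar x)-16\rho\lambda\big)\le F(x)-F(\bar x)\qquad\text{for all }x\in N.
\end{equation}
On this event, choose $x\in N$ with $\|x-\hat x\|\le\delta$. By \eqref{factor} and $\|y\|=\sqrt m$,
\[
F(x)-F(\bar x)\le F(x)-F(\hat x)\le\frac{2\delta}m\|A\|\big(\|A\|+\sqrt m\big)\le112\rho^2\frac km\le(11\rho\lambda)^2 .
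\]
The second factor in \eqref{product} is the smaller one, so it is at most $11\rho\lambda$. Thus $d(x)\le d(\bar x)+27\rho\lambda$, and $d(\hat x)\le d(x)+\rho\delta\le d(\bar x)+28\rho\lambda$.
\end{proof}

It remains to express the bound in the parameters of \cite{JLLLY}. For $m\le n$ the logarithm in $\lambda$ is already of order $\log(Lrn/k)$. The following computation covers every $m$.

\begin{corollary}\label{cor}
Assume the model \eqref{model}, $S\subset\B_2^n(1)$ and $x^*\in\mathcal{G}_{k,\tau}(r)$. Let $K=Lrn/k\ge1$ and $m\ge16\max\{k\log K,\log n\}$. With $\gamma$ as in \eqref{gamma}, put $\Lambda=\max\{1,\log(K/\gamma)\}$. Then with probability at least $1-2e^{-6k\Lambda}>0.99$, the decoder \eqref{ls} satisfies
\begin{equation}\label{improved}
\|\hat x-cx^*\|\le\frac{\rho}{\kappa}\left(168\sqrt{\frac{k\Lambda}{m}}+29\tau\right).
\end{equation}
In particular, \eqref{source} holds for $m=\mathcal{O}(n)$. If in addition $r=\mathcal{O}(1)$ and $\tau=\mathcal{O}(\sqrt{mk\log(Ln)}/n)$, then with probability at least $1-2\max\{e,Ln\}^{-6k}$,
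\[
\|\hat x-cx^*\|\le\mathcal{O}\left(\sqrt{\frac km\log(Ln)}\right).
\]
\end{corollary}
\begin{proof}
Fix $\bar x\in S$ with $\|\bar x-cx^*\|\le\tau$. Theorem \ref{main} gives
\begin{equation}\label{euclid}
\|\hat x-cx^*\|\le\frac\rho\kappa(\tau+28\lambda).
\end{equation}
If $\tau>1/3$, then \eqref{improved} follows from $\|\hat x-cx^*\|\le2+\tau\le7\tau$. Otherwise the condition on $m$ gives $\gamma\le1/3$, and
\[
e+2K\Big(1+\frac mn\Big)\le\frac{5K}{\gamma^2}\Big(1+\frac{m\gamma^2}{n}\Big)\le\Big(\frac K\gamma\Big)^4e^{m\gamma^2/n}.
\]
With $t=6k\Lambda$ this yields $\lambda\le\sqrt{10k\Lambda/m}+\gamma\sqrt{k/n}$. Since $k\le n$, $\log n\le n$ and $\frac km\log K\le\min\{1,k\Lambda/m\}$, we have $\gamma\sqrt{k/n}\le\tau+2\sqrt{k\Lambda/m}$. Hence $\lambda\le\tau+6\sqrt{k\Lambda/m}$, and \eqref{euclid} gives \eqref{improved}.

For the last claim, use \eqref{euclid} with $t=6k\max\{1,\log(Ln)\}$. As $m=\mathcal{O}(n)$ and $r=\mathcal{O}(1)$, both $\lambda$ and $\tau$ are $\mathcal{O}(\sqrt{k\log(Ln)/m})$.
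\end{proof}

\begin{remark}
The conditions $m=\mathcal{O}(n)$ and $K\ge1$ lose nothing in comparison with \cite{JLLLY}. The first is the regime of that paper and is used in its proof. Without it \eqref{source} is false. Indeed, take $\Sigma=I$, $\sigma=0$, $q=1$, $L=r=1$ and $G\equiv x^*$. The error equals $\tau=1-\sqrt{2/\pi}$ for every $m$, while the right side of \eqref{source} tends to $0$ as $m\to\infty$. The bound \eqref{improved} needs no upper restriction on $m$.

The second condition says that the logarithm in the sample size is nonnegative. If it fails, then $S$ has diameter at most $2Lr<2k/n$, so the error is always at most $\tau+2\sqrt{k/n}$. For $m=\mathcal{O}(n)$ this again gives both conclusions.
\end{remark}

This completes the proof of \cite[Theorem 2.2]{JLLLY}. We close with two by-products. First, boundedness of $S$ is a hypothesis of that theorem, but our argument can dispense with it once $m$ is large enough.

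\begin{remark}
Replacing $(G,x^*,A)$ by $(G/R,x^*/R,RA)$ shows that Theorem \ref{main} holds for $S\subset\B_2^n(R)$, $R\ge1$, with $R\rho$ in place of $\rho$. Now let $G$ be any $L$-Lipschitz generator and suppose that $\lambda<\kappa/(112\rho)$. Put $R=\max\{1,2\|\bar x\|,8d(\bar x)/\kappa\}$, and let $P$ be the projection onto the Euclidean ball of radius $R/2$ about $\bar x$. Then $P\circ G$ is $L$-Lipschitz with range in $\B_2^n(R)$. The point $P\hat x$ lies on the segment from $\bar x$ to $\hat x$, so $F(P\hat x)\le F(\bar x)$ by convexity. With probability at least $1-2e^{-t}$ we therefore have $d(P\hat x)\le d(\bar x)+28R\rho\lambda$. It follows that $\|P\hat x-\bar x\|\le(2d(\bar x)+28R\rho\lambda)/\kappa<R/2$. This forces $P\hat x=\hat x$, so the bound holds for $\hat x$ itself.
\end{remark}

Second, when $S$ lies in the unit $\ell_1$-ball, the vertices of that ball can replace the net.

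\begin{theorem}\label{l1}
Assume the model \eqref{model} and $S\subset\B_1^n(1)$, and fix $\bar x\in S$. With probability at least $1-n^{-2}$, the decoder \eqref{ls} satisfies
\[
\|\hat x-cx^*\|_\Sigma\le\|\bar x-cx^*\|_\Sigma+6\rho\left(\frac{\log(4n^4)}{m}\right)^{1/4}.
\]
\end{theorem}
\begin{proof}
Let $\lambda=\sqrt{\log(4n^4)/m}$. As before, we may assume $\lambda\le1$. By Lemma \ref{tail}, with probability at least $1-n^{-2}$ we have $\Delta(h,s)\le8\rho^2\lambda$ for all $4n^2$ pairs of vertices $h,s$ of $\B_1^n(1)$. Since $\Delta$ is linear in $h$ and affine in $s$, we get $\Delta(h,s)\le16\rho^2\lambda$ whenever $\|h\|_1\le2$ and $\|s\|_1\le1$. Now \eqref{key} gives $d(\hat x)^2\le d(\bar x)^2+32\rho^2\lambda$.
\end{proof}

If $\|\bar x-cx^*\|_1\le\tau$, then $d(\bar x)\le\rho\min\{\tau,2\}\le2\rho\sqrt\tau$. So Theorem \ref{l1} contains the bound $\mathcal{O}(\sqrt\tau+((\log n)/m)^{1/4})$ of \cite[Theorem 2.1]{JLLLY}, with no condition on $m$.

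\section{Conclusion}
The error bound of \cite{JLLLY} follows from the single inequality \eqref{product}. The expected difference of the losses at $x$ and $\bar x$ is $(d(x)+d(\bar x))(d(x)-d(\bar x))$, and its fluctuation is at most a small multiple of $d(x)+d(\bar x)$. Cancelling this factor gives both the rate $m^{-1/2}$ and the approximation error, the latter with constant $1$ in the $\Sigma$-norm. Like the original theorem, the result concerns a fixed signal. It does not address uniform recovery or the computation of the minimizer.

\end{document}
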